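# Calcium dynamics in neurons with a singular SERCA flux: time-uniform bounds and implicit-explicit finite element schemes of orders one to six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calcium in a neuron is described by diffusion-reaction equations in the cytosol and the endoplasmic reticulum, coupled through a membrane flux driven by ordinary differential equations. Guan and Queisser regularized the singular pump flux of this model, and proved wellposedness with bounds on finite time intervals and an energy-norm error estimate for a first-order scheme. We remove the regularization. For $C^{1,\beta}$ membranes and bounded data in the physical range, including an empty reticulum, there is a unique global weak solution. Both calcium concentrations eventually lie between positive constants that do not depend on the data. For smooth membranes and exactly fitted quasi-uniform meshes, we then study implicit-explicit BDF schemes of orders $q\le6$ with elements of degree $k$, discretized channel equations and no truncation. For smooth positive solutions and accurate starting values, the $L^2$ error is $O(h^{k+1}+\tau^q)$. The same bound holds in the maximum norm, with a logarithm when $k=1$. For $C^2$ concentration data strictly inside the physical range and suitable starting values, the schemes converge, and the computed concentrations stay positive and bounded for all time. The mesh size $h$ and the step $\tau$ must be small, but no relation between them is needed.

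## 1. Introduction

Calcium signals in a neuron are shaped by the exchange of ions between the cytosol and the endoplasmic reticulum (ER). Pumps fill the ER, and channels whose state depends on the past calcium level empty it. The result is a parabolic interface problem with a nonlinear flux that has memory. We study the model of this type analyzed by Guan and Queisser [11], which is based on [6, 15, 23].

Let $\Omega_e\Subset\Omega\subset\mathbb R^d$, $d=2,3$, be bounded domains with $C^{1,\beta}$ boundaries, $0<\beta<1$. The ER membrane is $\Upsilon=\partial\Omega_e$. The cytosol $\Omega_c=\Omega\setminus\overline\Omega_e$ is assumed connected. The unknowns are the calcium and free buffer concentrations $u,b$ in $\Omega_c$, the calcium concentration $u_e$ in $\Omega_e$, and the channel state $y=(c_1,o,c_2,o_1)$ on $\Upsilon$. They satisfy

$$\partial_tu-D_c\Delta u=f(b,u),\qquad \partial_tb-D_b\Delta b=f(b,u),\qquad \partial_tu_e-D_e\Delta u_e=0,\tag{1.1}$$

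$$\begin{gathered}D_c\partial_nu=g(u)\ \text{ on }\partial\Omega,\qquad \partial_nb=0\ \text{ on }\partial\Omega_c,\\ D_c\partial_nu=-D_e\partial_nu_e=J(u,u_e,y)\ \text{ on }\Upsilon,\end{gathered}\tag{1.2}$$

$$\partial_ty=Q(u)y\quad\text{on }\Upsilon.\tag{1.3}$$

Each normal points out of the domain of the function it acts on. Equation (1.3) abbreviates

$$c_1'=k_a^-o_1-k_a^+u^4c_1,\quad o'=k_b^+u^3o_1-k_b^-o,\quad c_2'=k_c^+o_1-k_c^-c_2,\quad o_1'=-(c_1+o+c_2)'.$$

The reaction term and the fluxes are

$$f(b,u)=K_b^-(b^0-b)-K_b^+bu,\qquad g(u)=C_3^c(c_o-u)-\frac{C_1^cu^2}{K_p^2+u^2}-\frac{C_2^cu}{K_n+u},$$

$$J(u,u_e,y)=\big(C_1^eP(y)+C_3^e\big)(u_e-u)-\frac{\sigma(u)}{\phi_m(u_e)},\qquad \sigma(u)=\frac{C_2^eu}{K_s+u}.$$

Here $P(y)=1-c_1-c_2$ is the open probability, and all coefficients are positive constants.

The last term of $J$ is the SERCA pump flux. In [6], and in the computations of [11], its denominator is $\phi_0(u_e)=u_e$, so the flux is singular when the ER is empty. The analysis in [11] uses a regularization with parameter $m>0$:

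$$\phi_m(x)=\begin{cases}m/2,&x\le0,\\ m/\varpi(x/m),&0<x<m,\\ x,&x\ge m,\end{cases}\qquad \varpi(s)=2-5s^3+6s^4-2s^5.$$

We allow every $m\ge0$. Let $\Sigma$ be the set of probability vectors in $\mathbb R^4$. Measurable initial data are called *admissible* if $u_0,u_{e,0}$ are bounded and non-negative, $0\le b_0\le b^0$, and $y_0$ takes values in $\Sigma$.

For $m>0$ and positive $C^1$ calcium data, [11, Theorems 3.1 and 3.2] give a unique solution on $[0,T]$, with an upper bound that depends on $T$ and $m$. For smooth solutions, [11, Theorem 6.1] gives the error $O(h^k+\tau)$ in the discrete $L^\infty(L^2)\cap L^2(H^1)$ norm for an implicit-explicit Euler scheme. In that theorem the nonlinearities are truncated and (1.3) is integrated exactly. Optimal $L^2$ estimates and stable multistep schemes of high order are left there for future work.

Nonlinear interface conditions without channel dynamics are treated in [7, 8]. Douglas and Dupont [10] obtained optimal $L^2$ estimates for nonlinear boundary conditions without memory. Implicit-explicit multistep methods are analyzed in [1] and, for time discretization in the maximum norm, in [2]. Maximum-norm finite element estimates for linear parabolic Neumann problems appear in [14, 22]. The closest recent work we know is by Reed and Guan [20]. They prove optimal $L^2$ estimates for BDF schemes of orders up to five, without a step restriction, for the Hodgkin–Huxley system with cutoffs on a metric graph. That problem is one-dimensional, and its gates act in the interior and not through a boundary flux.

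This paper strengthens both main results of [11] and adds a long-time result for the schemes.

1. **Wellposedness (Theorems 3.1 and 3.2).** For all $m\ge0$ and all admissible data there is a unique global weak solution. Its upper bound is independent of time and of $m$. After any positive time, $u$ and $u_e$ have a positive lower bound that is also independent of the data.
2. **Error estimates (Theorem 5.1).** For smooth positive solutions and accurate starting values, the untruncated schemes of orders $q\le6$ converge at the optimal rates in $L^2$ and $H^1$. All unknowns, including the channel state, converge in the maximum norm at the rate $h^{k+1}+\tau^q$, up to a logarithm if $k=1$.
3. **Stability for all time (Theorem 6.1).** For $C^2$ concentration data strictly inside the physical range, continuous $y_0$ and suitable starting values, the computed concentrations stay positive and bounded at every step. The smallness condition on $h$ and $\tau$ does not depend on the length of the computation. The schemes also converge with no smoothness assumption on the solution.

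The first result uses the same geometry as [11]. The other two need smooth membranes and exactly fitted quasi-uniform meshes, whereas [11] asks only for shape regularity of the meshes.

The wellposedness proof combines upper and lower solutions [19] with Kato's inequality. Its main ingredient is a set of barriers that work for every history of the channels. The numerical analysis rests on a discrete resolvent estimate from bounded boundary data to Hölder continuous functions; see [4] for maximum-norm resolvent estimates with interior data. We prove it with exponential weights in the manner of Combes and Thomas [9] and a superapproximation argument as in [18]. The passage to time stepping follows Lubich [17], the use of $H^{-1/2}$ on the boundary follows [10], and the compactness argument for long times is in the spirit of [13].

Section 2 collects lemmas. Section 3 treats the continuous problem. Section 4 contains the linear finite element estimates. Sections 5 and 6 prove the error estimates and the long-time stability, and Section 7 concludes.

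## 2. Lemmas

Throughout, $D$ is $\Omega_c$ or $\Omega_e$, and $\mathcal D$ is one of the diffusion coefficients. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(D)$, and $\langle\cdot,\cdot\rangle$ for the product of $L^2(\partial D)$. On $\mathbb R^4$, $|\cdot|$ is the $\ell^1$ norm. We put $\mathbf u=(u,b,u_e)$, and sum products and norms over its components. The trace inequality is used in the form

$$\|v\|_{L^2(\partial D)}\le C\mu^{-1/2}\big(\mu\|v\|+\|\nabla v\|\big),\qquad \mu\ge\mu_0>0.\tag{2.1}$$

We have $\varpi'(s)=-s^2(15-24s+10s^2)\le0$ and $1-s\varpi(s)=(1-s)^4(1+2s+2s^2)$. Hence $\phi_m$ is a non-decreasing $C^2$ function, and

$$\max(x,m/2)\le\phi_m(x)\le\max(x,m),\qquad x,m\ge0.\tag{2.2}$$

For $y\in\Sigma$, the permeability $p=C_1^eP(y)+C_3^e$ lies between $p_0=C_3^e$ and $p_1=C_1^e+C_3^e$. Thus, for non-negative concentrations, $J$ decreases in $u$ and increases in $u_e$. This gives

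$$\big(J(u,u_e,y)-J(\tilde u,\tilde u_e,y)\big)\big(1_{u>\tilde u}-1_{u_e>\tilde u_e}\big)\le0\tag{2.3}$$

whenever both fluxes are defined.

**Lemma 2.1.** *(a) Let $y,\tilde y$ solve (1.3) with measurable inputs $u,\tilde u\in[0,M]$ and initial values in $\Sigma$. Then they stay in $\Sigma$, and $\frac{d}{dt}|y-\tilde y|\le C_M|u-\tilde u|$.*

*(b) If $0<\delta\le u\le M$ on $(-\infty,0]$, then (1.3) has at most one bounded solution on $(-\infty,0]$ whose entries sum to one. Such a solution takes values in $\Sigma$.*

*Proof.* The matrix $Q(u)$ has non-negative off-diagonal entries and zero column sums. So its propagator $\Phi(t,s)$ preserves $\Sigma$ and does not increase the $\ell^1$ norm. Duhamel's formula gives (a).

In (b), all six transition rates lie between positive constants, and the transition graph is strongly connected. Hence every entry of $\Phi(s+1,s)$ is at least some $c>0$. It follows that $|\Phi(s+1,s)w|\le(1-4c)|w|$ when the entries of $w$ sum to zero. Therefore $y(t)=\lim_{s\to-\infty}\Phi(t,s)(1,0,0,0)^T\in\Sigma$. ∎

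The next lemma is a form of Kato's inequality.

**Lemma 2.2.** *Let $w\in C(I;L^2(D))\cap L^2(I;H^1(D))$ solve $\partial_tw-\mathcal D\Delta w=F$, $\mathcal D\partial_nw=G$ weakly on a time interval $I$, with $F,G$ square integrable. If $0\le\psi\in C^1(\overline D)$, then, in the sense of distributions,*

$$\frac d{dt}(w^+,\psi)+\mathcal D(\nabla w^+,\nabla\psi)\le(F1_{w>0},\psi)+\langle G1_{w>0},\psi\rangle.$$

*Proof.* Test with $\psi\min(w^+/\epsilon,1)$, drop the non-negative term containing $|\nabla w|^2$, and let $\epsilon\to0$. ∎

Taking $\psi=1$ in both domains and adding gives a comparison principle.

**Lemma 2.3.** *Let $w$ on $\Omega_c$ and $w_e$ on $\Omega_e$ be as in Lemma 2.2, with data $(F,G)$ and $(F_e,G_e)$. Let $E$ be a function on $I\times\Upsilon$ with $E\,(1_{w>0}-1_{w_e>0})\le0$. Suppose that*

- *where $w>0$, we have $F\le0$, $G\le0$ on $\partial\Omega$, and $G\le E$ on $\Upsilon$;*
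- *where $w_e>0$, we have $F_e\le0$ and $G_e\le-E$.*

*Then $\int_{\Omega_c}w^++\int_{\Omega_e}w_e^+$ is non-increasing.*

The condition on $E$ holds, for example, if $E=p(w_e-w)$ with $p\ge0$.

Finally, we need a weakly singular Gronwall inequality. Let $t_n=n\tau$.

**Lemma 2.4.** *Let $0<\theta<1$, and suppose that for $t_n\le T$*

$$0\le x_n\le\mathcal E+C_0\tau\sum_{j=0}^nt_{n-j+1}^{\theta-1}\max_{i\le j}x_i.$$

*If $\tau\le\tau_0(C_0,\theta)$, then $x_n\le C(C_0,\theta,T)\,\mathcal E$.*

*Proof.* For $\Lambda>0$, the number $X=\max_ne^{-\Lambda t_n}x_n$ satisfies

$$X\le\mathcal E+C_0\Big(\tau^\theta+\int_0^\infty t^{\theta-1}e^{-\Lambda t}\,dt\Big)X.$$

Take $\Lambda$ large and $\tau$ small. ∎

## 3. Existence, Uniqueness and Boundedness

A *solution* on $[0,T]$ is a pair $(\mathbf u,y)$ with the following properties.

- The function $\mathbf u\in C([0,T];L^2)$ is bounded, with $u,u_e\ge0$ and $0\le b\le b^0$.
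- For each $t_0\in(0,T)$, we have $\mathbf u\in L^2(t_0,T;H^1)$. On $(t_0,T)\times\Upsilon$, $\phi_m(u_e)>0$ a.e. and $J$ is square integrable. Equations (1.1)–(1.2) hold weakly on $(t_0,T)$.
- For a.e. $x\in\Upsilon$, the function $y(\cdot,x)$ solves (1.3) on $[0,T]$ with values in $\Sigma$.

A global solution is a solution on every $[0,T]$. No integrability of $J$ is required at $t=0$, where the pump flux may be infinite.

### 3.1. Barrier Functions

We use two classical facts about $C^{1,\beta}$ domains. First, solutions of linear constant-coefficient problems with constant sources and constant Dirichlet or Robin data have gradients that are continuous up to the boundary, for positive time in the parabolic case [16]. Second, the boundary point principle holds: a solution of the heat equation that is positive inside, has a continuous gradient, and vanishes at a lateral boundary point has a negative outer normal derivative there [3, Theorem 3.1]. A constant zero-order term is removed by an exponential factor in time, so this also covers the stationary problems below.

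Put $K_0=K_b^+b^0$. Let $\zeta_1$ solve $D_c\Delta\zeta_1=K_0\zeta_1$ in $\Omega_c$, with $\zeta_1=0$ on $\Upsilon$ and $\zeta_1=1$ on $\partial\Omega$. Let $\zeta_2$ solve $-D_c\Delta\zeta_2+K_0\zeta_2=1$ with zero boundary values. Then $\zeta_1>0$ off $\Upsilon$ and $\partial_n\zeta_1<0$ on $\Upsilon$. For a large constant $R$, the function $\zeta=R\zeta_1-\zeta_2$ therefore satisfies

$$D_c\Delta\zeta-K_0\zeta=1,\quad0\le\zeta\le R\quad\text{in }\Omega_c;\qquad\zeta=0,\quad D_c\partial_n\zeta\le-1\quad\text{on }\Upsilon.\tag{3.1}$$

Let $\zeta_e\ge0$ solve $-D_e\Delta\zeta_e=1$ in $\Omega_e$ with $\zeta_e=0$ on $\Upsilon$. Let $L$ bound $D_c|\nabla\zeta|$ and $D_e|\nabla\zeta_e|$. Set

$$j_0=\frac{L+1}{p_0},\qquad B=1+p_1j_0,\qquad A=1+\frac{BL+1}{C_3^c},$$

$$\Psi=A+B(R-\zeta),\qquad\Psi_e=A+BR+j_0+\zeta_e.$$

Then $\Psi,\Psi_e\ge1$, and for every $p\in[p_0,p_1]$,

$$\begin{gathered}-D_c\Delta\Psi\ge1,\qquad-D_e\Delta\Psi_e=1,\qquad D_c\partial_n\Psi+C_3^c\Psi\ge1\ \text{ on }\partial\Omega,\\ \Psi_e-\Psi=j_0,\qquad D_c\partial_n\Psi\ge1+pj_0,\qquad D_e\partial_n\Psi_e\ge1-pj_0\ \text{ on }\Upsilon.\end{gathered}\tag{3.2}$$

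### 3.2. Wellposedness

We first bound an arbitrary solution, and then prove existence and uniqueness.

**Theorem 3.1.** *Let $m\ge0$, and let $(\mathbf u,y)$ be a solution on $[0,T]$ with admissible data. Put $M_1=\max(\|u_0\|_\infty,\|u_{e,0}\|_\infty)$. Then:*

*(i) $u,u_e\le M_*+C_*M_1e^{-\lambda t}$.*

*(ii) For every $t_*>0$, we have $u,u_e\ge\delta(t_*)>0$ for $t\ge t_*$.*

*(iii) If $u_0,u_{e,0}\ge\delta_0>0$, then $u,u_e\ge\delta_1(\delta_0)>0$ for $t\ge0$.*

*The positive constants $M_*,C_*,\lambda$ and the functions $\delta,\delta_1$ do not depend on $T$, $m$ or the initial data.*

*Proof.* **Step 1: the upper bound.** This step uses only the relations

$$f\le K_b^-b^0,\qquad g\le C_3^c(c_o-u),\qquad J=p(u_e-u)-S,\tag{3.3}$$

where $p\in[p_0,p_1]$, $S\ge0$, and $S\le C_2^e$ wherever $u_e\ge1$. Put

$$M_0=\max(1,K_b^-b^0,C_3^cc_o,C_2^e),\qquad\lambda=1/\max\Psi_e,\qquad\Gamma(t)=M_0+M_1e^{-\lambda t}.$$

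Let $w=u-\Gamma\Psi$ and $w_e=u_e-\Gamma\Psi_e$. Both are non-positive at $t=0$. Since $\lambda\Psi\le1$ and $\lambda\Psi_e\le1$, (3.2) shows that the heat operators applied to $\Gamma\Psi$ and $\Gamma\Psi_e$ give at least $M_0$. So the interior data of $w$ and $w_e$ are non-positive. Also by (3.2), $D_c\partial_nw\le-C_3^cw$ on $\partial\Omega$, and on $\Upsilon$

$$D_c\partial_nw\le p(w_e-w),\qquad D_e\partial_nw_e\le-p(w_e-w)+S-\Gamma.$$

Where $w_e>0$ we have $u_e>1$, and hence $S\le\Gamma$. Lemma 2.3 gives $w,w_e\le0$, which proves (i).

**Step 2: a lower bound that vanishes on $\Upsilon$.** Let $L_g$ be a Lipschitz constant of the decreasing function $g$ on $[0,\infty)$. Let $z$ solve

$$\partial_tz-D_c\Delta z+K_0z=0,\qquad z|_\Upsilon=0,\qquad(D_c\partial_nz+L_gz)|_{\partial\Omega}=g(0),\qquad z(0)=0.$$

Since $f\ge-K_0u$ and $g(u)\ge g(0)-L_gu$, testing with $(z-u)^+$ gives $u\ge z$.

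Fix $t_0=t_*/3$. As $g(0)>0$, the strong maximum principle and the Robin condition give $z(t_0)>0$ on $\Omega_c\cup\partial\Omega$. The boundary point principle gives $\partial_nz(t_0)<0$ on $\Upsilon$. So there is $\epsilon>0$, independent of $m$ and the data, with

$$\epsilon\zeta\le u(t_0),\qquad\epsilon L\le g\big(\epsilon(R+1)\big).\tag{3.4}$$

**Step 3: a lower bound for $u$ up to $\Upsilon$.** Put $\kappa=\epsilon K_s/(6C_2^e)$, and choose $\nu>0$ with

$$\kappa\nu\le K_s,\qquad(1+K_0)\kappa\nu\le\epsilon,\qquad p_1(1+\kappa)\nu\le\frac\epsilon{24},\qquad L\nu\le\frac\epsilon{24}.$$

For $t>t_0$ define

$$r(t)=\nu\min(t-t_0,1),\qquad\underline u=\epsilon\zeta+\kappa r,\qquad\underline u_e=r-m-\nu\zeta_e,\qquad\underline J=J\big(\kappa r,(r-m)^+,y\big).$$

By (3.1) and (3.4),

$$\partial_t\underline u-D_c\Delta\underline u+K_0\underline u\le0,\qquad\partial_t\underline u_e-D_e\Delta\underline u_e\le0,\qquad D_c\partial_n\underline u\le g(\underline u)\ \text{ on }\partial\Omega.\tag{3.5}$$

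The choice of $\kappa$ gives $\epsilon/12\le\sigma(\kappa r)/r\le\epsilon/6$. By (2.2), $\phi_m((r-m)^+)\ge r/3$ in all cases, and $\phi_m(r-m)\le r$ if $r>m$. So the pump term in $\underline J$ is at most $\epsilon/2$, and it is at least $\epsilon/12$ if $r>m$. The other term of $\underline J$ has modulus at most $\epsilon/24$. Hence, on $\Upsilon$,

$$D_c\partial_n\underline u\le-\epsilon\le\underline J,\qquad\qquad D_e\partial_n\underline u_e\le\frac\epsilon{24}\le-\underline J\quad\text{if }r>m.\tag{3.6}$$

Take $w=\underline u-u$, $w_e=\underline u_e-u_e$ and $E=\underline J-J(u,u_e,y)$. On $\Upsilon$, the inequality $w_e>0$ is equivalent to $(r-m)^+>u_e$, and it forces $r>m$. Thus (2.3), (3.5) and (3.6) verify the hypotheses of Lemma 2.3. Since $w,w_e\le0$ at $t_0$, we obtain $u\ge\kappa r$. In particular,

$$u\ge\delta':=\kappa\nu\min(t_0,1)\qquad\text{for }t\ge2t_0.$$

**Step 4: a lower bound for $u_e$.** For $t\ge2t_0$ we have $D_e\partial_nu_e+p_1u_e\ge p_0\delta'$. So $u_e$ dominates the solution of the heat equation with equality in this boundary condition and value zero at time $2t_0$. That solution is non-decreasing in time, and it is positive on $\overline\Omega_e$ at time $3t_0$. This proves (ii).

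For (iii), repeat Step 3 with $t_0=0$ and $r\equiv\nu$. Choose $\epsilon$ and $\nu$ so that also $\epsilon(R+1)\le\delta_0$ and $\nu\le\delta_0$. This gives $u\ge\kappa\nu$. Comparison with a constant then gives $u_e\ge\min(\delta_0,p_0\kappa\nu/p_1)$. ∎

**Theorem 3.2.** *For every $m\ge0$ and all admissible data, (1.1)–(1.3) has a unique global solution. For two solutions with the same $m$, the quantity*

$$\mathcal N(t)=\|\mathbf u(t)-\tilde{\mathbf u}(t)\|_{L^1}+\|y(t)-\tilde y(t)\|_{L^1(\Upsilon)}$$

*satisfies $\mathcal N(t)\le Ce^{Ct}\mathcal N(0)$. The constant $C$ is independent of $m$, and depends on the data only through their maximum norms.*

*Proof.* **Step 1: continuous dependence.** By Theorem 3.1, both solutions are bounded by some $M$. Let $(w,w_b,w_e)=\mathbf u-\tilde{\mathbf u}$. Apply Lemma 2.2 to $\pm w$ with weight $\Psi$, to $\pm w_b$ with weight $1$, and to $\pm w_e$ with the constant weight $A+BR=\Psi|_\Upsilon$. Green's formula and (3.2) give

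$$D_c(\nabla|w|,\nabla\Psi)\ge\int_\Upsilon|w|-C_3^c\int_{\partial\Omega}\Psi|w|.$$

The last integral is compensated by the outer flux, because $(g(u)-g(\tilde u))\operatorname{sign}w\le-C_3^c|w|$.

On $\Upsilon$, the difference of the fluxes is $J(u,u_e,y)-J(\tilde u,\tilde u_e,y)+O(|y-\tilde y|)$. The weights of $w$ and $w_e$ agree there. So the first part, which contains the singular term, makes a non-positive contribution by (2.3). We obtain

$$\frac d{dt}\Big(\int\Psi|w|+\int|w_b|+(A+BR)\int|w_e|\Big)+\int_\Upsilon|w|\le C\mathcal N.$$

By Lemma 2.1(a), $C_M^{-1}\frac d{dt}\int_\Upsilon|y-\tilde y|\le\int_\Upsilon|w|$. Add the two inequalities, apply Gronwall's lemma on $[t_0,t]$, and let $t_0\to0$. This proves the estimate and uniqueness.

**Step 2: existence for $m>0$.** Let $[s]=\min(s^+,N)$ with $N>M_*+C_*M_1$. Replace $u$ by $[u]$ in $f$, $Q$, $\sigma$ and the two fractions in $g$. Replace $b$ by $\min(b^+,b^0)$ in $f$, and $P(y)(u_e-u)$ by $P(y)([u_e]-[u])$ in $J$. For $y\in\Sigma$, all nonlinearities are now globally Lipschitz.

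Given $\mathbf w\in L^2(0,T;H^1)$, solve the modified (1.3) with the trace of its first component. Then solve the three linear Neumann problems whose sources and fluxes are evaluated at $(\mathbf w,y)$. By the energy estimate, (2.1) and Lemma 2.1(a), this map has Lipschitz constant at most $C/\mu$ in the norm

$$\Big(\int_0^Te^{-2\mu^2t}\big(\mu^2\|\mathbf w\|^2+\|\nabla\mathbf w\|^2\big)\,dt\Big)^{1/2},\qquad\mu\ge1.$$

For large $\mu$ it has a fixed point.

The modified $f$ is non-negative where $b<0$ or $u<0$, and non-positive where $b>b^0$. So Lemma 2.2 gives $0\le b\le b^0$. The modified terms satisfy (3.3), with $S=0$ and $g\ge0$ where $u<0$. Lemma 2.3 applied to $(-u,-u_e)$ gives $u,u_e\ge0$. Step 1 of Theorem 3.1 gives $u,u_e<N$. Hence the modifications are inactive.

**Step 3: existence for $m=0$.** Let $m\downarrow0$ in the solutions of Step 2. They are uniformly bounded. On $[t_0,T]$ they solve the equations with $\phi_0$ as soon as $m\le\delta(t_0)$, and their fluxes are uniformly bounded there. So they are bounded in $L^2(t_0,T;H^1)\cap H^1(t_0,T;(H^1)')$.

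By the Aubin–Lions lemma, (2.1) and a diagonal argument, a subsequence converges a.e., together with its traces. The channel states converge by Lemma 2.1(a) and dominated convergence. The limit obeys the bounds of Theorem 3.1 and solves the equations for $t>0$.

It remains to check the initial values. Let $v$ be a component of an approximating solution. Let $\tilde v$ solve the corresponding heat equation in $\mathbb R^d$, with the same initial value extended by zero. Then $v-\tilde v$ vanishes initially, and both it and its source are bounded uniformly in $m$. On a ball $B_\rho(x_0)\subset D$, compare $\pm(v-\tilde v)$ with $C\rho^{-2}(|x-x_0|^2+2d\mathcal Dt)+Ct$. This gives

$$|v-\tilde v|(t,x)\le Ct\operatorname{dist}(x,\partial D)^{-2}.$$

The bound passes to the limit. Since the limit is bounded, it attains its initial value in $L^2$. ∎

**Remark 1.** If $u_0,u_{e,0}\ge\delta_0>0$, the solutions for all $m\in[0,\delta_1(\delta_0)]$ coincide for all time. So for such data and small $m$, the regularization in [11] is never active.

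## 4. Galerkin Projection and Resolvent Estimates

### 4.1. Galerkin Projection

From now on, $\partial\Omega$ and $\Upsilon$ are $C^\infty$, and $h,\tau\le1/2$. Let $S_h(D)$ be the continuous Lagrange space of degree $k\ge1$ on a quasi-uniform triangulation whose curved boundary elements fit $\partial D$ exactly and are regular of order $k$ in the sense of [5]. The meshes of $\Omega_c$ and $\Omega_e$ need not match on $\Upsilon$.

The nodal interpolant $I_h$ has the usual approximation properties, and its trace depends only on boundary values. On each element $K$,

$$\|I_hv\|_{L^\infty(K)}\le C\|v\|_{L^\infty(K)},\qquad\|\chi\|_{L^\infty(K)}+h\|\nabla\chi\|_{L^\infty(K)}\le Ch^{-d/2}\|\chi\|_{L^2(K)}\quad(\chi\in S_h).\tag{4.1}$$

Let $a(v,\chi)=\mathcal D(\nabla v,\nabla\chi)$. In place of the nonlinear projection of [11], we use the linear projection $R_h$ onto $S_h$ defined by

$$a(R_hv-v,\chi)+(R_hv-v,\chi)=0,\qquad\chi\in S_h.$$

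Its error $\eta=R_hv-v$ satisfies

$$\|\eta\|+\|\eta\|_{H^{-1/2}(\partial D)}+h\|\eta\|_{H^1}\le Ch^{k+1}\|v\|_{H^{k+1}}.\tag{4.2}$$

The boundary estimate is the duality argument of [10]. If $-\mathcal D\Delta\varphi+\varphi=0$ and $\mathcal D\partial_n\varphi=G$, then

$$|\langle G,\eta\rangle|\le C\|\eta\|_{H^1}\|\varphi-I_h\varphi\|_{H^1}\le Ch\|\eta\|_{H^1}\|G\|_{H^{1/2}(\partial D)}.$$

We also use the known maximum-norm estimates for the Neumann problem on a smooth domain, which are the unweighted case of the results of Schatz [21]:

$$\|R_hv\|_{W^{1,\infty}}\le C\|v\|_{W^{1,\infty}},\qquad\|\eta\|_\infty\le C\ell_hh^{k+1}\|v\|_{W^{k+1,\infty}}.\tag{4.3}$$

Here $\ell_h=1+|\log h|$ if $k=1$, and $\ell_h=1$ if $k\ge2$. By interpolation between $H^1$ and $W^{1,\infty}$, $R_h$ is also uniformly bounded on $W^{1,6}$.

### 4.2. Resolvent Estimates for Boundary Data

We work with two pairs of norms:

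$$\|v\|_{X_0}=\|v\|+\|v\|_{L^2(\partial D)},\qquad Z_0=H^{-1/2}(\partial D),$$

$$\|v\|_{X_1}=\|v\|_{H^1}+\|v\|_{C^{1/20}(\overline D)},\qquad Z_1=L^\infty(\partial D).$$

Fix $\theta=1/32$. The exponents $1/20$ and $1/32$ are not optimized, since only their positivity matters later. In the next lemma, functions are complex valued.

**Lemma 4.1.** *Fix $\vartheta\in(0,\pi/2)$ and $\mu_0>0$. Let $|\arg z|\le\pi-\vartheta$ and $|z|\ge\mu_0^2$. Then the solution $v=\mathcal R(z)(F,G)\in S_h$ of*

$$z(v,\chi)+a(v,\chi)=(F,\chi)+\langle G,\chi\rangle,\qquad\chi\in S_h,\tag{4.4}$$

*satisfies, with $C$ independent of $h$ and $z$,*

$$\|v\|_{X_i}\le C|z|^{-\theta}\big(\|F\|+\|G\|_{Z_i}\big),\qquad i=0,1.$$

*Proof.* Put $\mu=|z|^{1/2}$. In the sector, $|zs+s'|\ge c(\mu^2s+s')$ for $s,s'\ge0$. Taking $\chi=v$ gives unique solvability and

$$\mu\|v\|+\|\nabla v\|\le C(\|F\|+\|G\|_{Z_0}).$$

With (2.1), this proves the case $i=0$. For $i=1$, normalize $\|F\|+\|G\|_\infty=1$.

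**Step 1: global bounds.** The same test function and (2.1) give

$$\mu\|v\|+\|\nabla v\|\le C\mu^{-1/2}.\tag{4.5}$$

We have $v=R_h\varphi$, where $-\mathcal D\Delta\varphi+\varphi=F+(1-z)v$ and $\mathcal D\partial_n\varphi=G$. For $d\le3$, the space $W^{1,6/5}(D)$ embeds in $L^2(D)$ and has traces in $L^1(\partial D)$. So these data define a functional on $W^{1,6/5}$ of norm at most $C\mu^{1/2}$. The $W^{1,6}$ estimate for the Neumann problem and the stability of $R_h$ yield

$$\|v\|_{C^{1/2}}\le C\|v\|_{W^{1,6}}\le C\mu^{1/2}.\tag{4.6}$$

These bounds suffice if $\mu\le1$. Assume from now on that $\mu\ge1$.

**Step 2: a weighted bound.** Fix $x_0\in\overline D$ and $\epsilon\in(0,1]$. Put

$$\rho=\max(h,\mu^{-1}),\qquad\omega=e^{-\epsilon|x-x_0|/\rho},\qquad N=\mu\|\omega v\|+\|\omega\nabla v\|.$$

Then $|\nabla\omega|\le\epsilon\mu\omega$, and $\omega$ varies by a bounded factor on each element. Take $\chi=I_h(\omega^2v)$ and write $\chi=\omega^2v+\psi$. If $c_K$ is a value of $\omega^2$ on an element $K$, then on $K$

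$$\psi=I_h\big((\omega^2-c_K)v\big)-(\omega^2-c_K)v,\qquad|\omega^2-c_K|+h|\nabla\omega^2|\le C\epsilon\frac h\rho c_K.$$

By (4.1),

$$\|\psi\|_{L^2(K)}+h\|\nabla\psi\|_{L^2(K)}\le C\epsilon\frac h\rho c_K\|v\|_{L^2(K)}.$$

Divide by $c_K^{1/2}$, square and sum over $K$. Since $h\le\rho$ and $\rho^{-1}\le\mu$, we get

$$\mu\|\omega^{-1}\psi\|+\|\omega^{-1}\nabla\psi\|\le C\epsilon N,\qquad\mu\|\omega^{-1}\chi\|+\|\nabla(\omega^{-1}\chi)\|\le CN.$$

Insert $\chi$ in (4.4). The left side differs from $z\|\omega v\|^2+\mathcal D\|\omega\nabla v\|^2$ by at most $C\epsilon N^2$. On the right side, apply (2.1) to $\omega^{-1}\chi$. The result is

$$cN^2\le C\epsilon N^2+C\big(\mu^{-1}+\mu^{-1/2}\|\omega\|_{L^2(\partial D)}\big)N.$$

Fix $\epsilon$ small enough to absorb the first term. Since $\|\omega\|_{L^2(\partial D)}\le C\rho^{(d-1)/2}$,

$$\|\omega v\|\le C\big(\mu^{-2}+\mu^{-3/2}\rho^{(d-1)/2}\big).\tag{4.7}$$

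**Step 3: a pointwise bound.** If $h\ge\mu^{-1}$, then (4.1) and (4.7) give $|v(x_0)|\le Ch^{-d/2}\|\omega v\|\le C\mu^{-1/2}$.

If $h<\mu^{-1}$, then $\|\omega v\|\le C\mu^{-2}$. Average over $D\cap B_r(x_0)$ with $r=\mu^{-5/4}\le\rho$. This set has measure at least $cr^3$, so (4.6) gives

$$|v(x_0)|\le Cr^{-3/2}\mu^{-2}+Cr^{1/2}\mu^{1/2}\le C\mu^{-1/8}.$$

Thus $\|v\|_\infty\le C\mu^{-1/8}$ in both cases, and

$$\|v\|_{C^{1/20}}\le C\|v\|_\infty^{9/10}\|v\|_{C^{1/2}}^{1/10}\le C\mu^{-1/16}.$$

Together with (4.5), this proves the case $i=1$. ∎

### 4.3. Linear Time Stepping

For $1\le q\le6$, the BDF operator is

$$d_\tau w^n=\frac1\tau\sum_{j=0}^q\alpha_jw^{n-j},\qquad\alpha(s)=\sum_{j=0}^q\alpha_js^j=\sum_{l=1}^q\frac{(1-s)^l}l.$$

We use two standard properties [12]. The polynomial $\alpha(s)/(1-s)$ has no zeros in $|s|\le1$. Also, there is $\vartheta\in(0,\pi/2)$ with $|\arg\alpha(s)|\le\pi-\vartheta$ for $|s|\le1$, $s\ne1$.

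By the first property, the Taylor coefficients of $(1-s)/\alpha(s)$ are $O(\varrho^n)$ for some $\varrho\in(0,1)$. Hence, in any norm and for $n\ge q$,

$$\|w^n-w^{n-1}\|\le C\varrho^n\sum_{j=1}^{q-1}\|w^j-w^{j-1}\|+C\tau\sum_{j=q}^n\varrho^{n-j}\|d_\tau w^j\|.\tag{4.8}$$

Summation gives

$$\|w^n\|\le C\max_{j<q}\|w^j\|+C\tau\sum_{j=q}^n\|d_\tau w^j\|.\tag{4.9}$$

**Lemma 4.2.** *Let $V^n\in S_h$ vanish for $n<q$, and suppose that for $q\le n\le N$*

$$(d_\tau V^n+V^n,\chi)+a(V^n,\chi)=(F^n,\chi)+\langle G^n,\chi\rangle,\qquad\chi\in S_h.\tag{4.10}$$

*Put $\mathcal K(t)=\min(t^{\theta-1},t^{-2})$. Then, with $C$ independent of $h$, $\tau$ and $N$,*

$$\|V^n\|_{X_i}\le C\tau\sum_{j=q}^n\mathcal K(t_{n-j+1})\big(\|F^j\|+\|G^j\|_{Z_i}\big),\qquad i=0,1.$$

*Proof.* The function $s\mapsto\mathcal R(1+\alpha(s)/\tau)$ is analytic near the closed unit disc. Taking generating functions in (4.10) gives $V^n=\sum_{j=q}^nE_{n-j}(F^j,G^j)$, where

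$$E_n=\frac1{2\pi}\int_{-\pi}^\pi H(\varphi)e^{-\mathrm in\varphi}\,d\varphi,\qquad H(\varphi)=\mathcal R(z(\varphi)),\qquad z(\varphi)=1+\frac{\alpha(e^{\mathrm i\varphi})}\tau.$$

We have $|\arg z(\varphi)|\le\pi-\vartheta$, and $|z(\varphi)|$ is comparable to $1+|\varphi|/\tau$. Lemma 4.1 in a slightly larger region and Cauchy's estimates give $\|\mathcal R^{(l)}(z)\|\le C|z|^{-\theta-l}$ as operators from $L^2\times Z_i$ to $X_i$. Since $|z|+|z'|+|z''|\le C/\tau$,

$$\|H^{(l)}(\varphi)\|\le C\tau^\theta(\tau+|\varphi|)^{-\theta-l},\qquad l=0,1,2.$$

In particular, $\|E_0\|\le C\tau^\theta$. For $n\ge1$, estimate the integral directly on $|\varphi|\le1/n$, and integrate by parts once on the rest. This gives $\|E_n\|\le C\tau^\theta n^{\theta-1}$. Two integrations by parts over the whole circle give $\|E_n\|\le C\tau^{-1}n^{-2}$. So $\|E_n\|\le C\tau\mathcal K(t_{n+1})$. ∎

Note that $\tau\sum_{l\ge1}\mathcal K(t_l)\le\int_0^\infty\mathcal K(t)\,dt<\infty$.

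## 5. Error Estimates for the Fully Discrete Implicit-Explicit Schemes

Let $\mathbf S_h=S_h(\Omega_c)^2\times S_h(\Omega_e)$. The form $a$ and the projection $R_h$ act componentwise, with the respective diffusion coefficients. Put $\mathbf f(\mathbf u)=(f,f,0)$. Let $\mathbf g(\mathbf u,y)$ collect the fluxes in (1.2): its first component is $g$ on $\partial\Omega$ and $J$ on $\Upsilon$, its second is $0$, and its third is $-J$.

We seek $\mathbf U^n=(U^n,U_b^n,U_e^n)\in\mathbf S_h$, and $Y^n$ with four components in the trace space of $S_h(\Omega_c)$ on $\Upsilon$. With $\gamma_j=(-1)^{j+1}\binom qj$, define the extrapolations

$$\hat{\mathbf f}^n=\sum_{j=1}^q\gamma_j\mathbf f(\mathbf U^{n-j}),\qquad\hat{\mathbf g}^n=\sum_{j=1}^q\gamma_j\mathbf g(\mathbf U^{n-j},Y^{n-j}).$$

For $n\ge q$ the scheme is

$$(d_\tau\mathbf U^n,\chi)+a(\mathbf U^n,\chi)=(\hat{\mathbf f}^n,\chi)+\langle\hat{\mathbf g}^n,\chi\rangle,\qquad\chi\in\mathbf S_h,\tag{5.1}$$

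$$d_\tau Y^n=I_h\big(Q(U^n)Y^n\big)\quad\text{on }\Upsilon.\tag{5.2}$$

Integrals are evaluated exactly. Each step consists of three independent linear solves with fixed matrices, followed by a $4\times4$ linear system at each membrane node. For $q=1$ this is the scheme of [11] without truncation, with the backward Euler channel update used in the experiments there.

Write $\mathbf u^n=\mathbf u(t_n)$ and $y^n=y(t_n)$, and put

$$\mathcal E_0=h^{k+1}+\tau^q,\qquad\mathcal E_1=\ell_hh^{k+1}+\tau^q,\qquad\xi^n=\mathbf U^n-R_h\mathbf u^n,\qquad\xi_y^n=Y^n-I_hy^n.$$

We require the starting values to satisfy

$$\tau^{-1}\|\xi^j\|+\|\xi^j\|_{H^1}+\|\xi^j\|_\infty+\|\xi_y^j\|_\infty\le C_0\mathcal E_0,\qquad0\le j<q.\tag{5.3}$$

For $q=1$ one can take $\mathbf U^0=R_h\mathbf u_0$ and $Y^0=I_hy_0$. In general, one can apply $R_h$ and $I_h$ to the Taylor polynomials of degree $q$ at $t=0$, whose coefficients are obtained from the equations. Under the regularity assumed below, (5.3) then follows from (4.3).

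**Theorem 5.1.** *Let $m\ge0$, $k\ge1$ and $1\le q\le6$, with membranes and meshes as in Section 4.1. Let the data be admissible, with $u_0,u_{e,0}$ bounded below by a positive constant. Assume that $\mathbf u$ and $y$ belong to $C^{q+1}([0,T];C^{k+1})$, on the closed domains and on $\Upsilon$ respectively, and that (5.3) holds. Then there are $h_0,C>0$, independent of $h$ and $\tau$, with the following property. For all $h,\tau\le h_0$ and $t_n\le T$, the scheme (5.1)–(5.2) is uniquely solvable, and*

$$\|\mathbf U^n-\mathbf u^n\|\le C(h^{k+1}+\tau^q),\tag{5.4}$$

$$\|\mathbf U^n-\mathbf u^n\|_{H^1}\le C(h^k+\tau^q),\tag{5.5}$$

$$\|\mathbf U^n-\mathbf u^n\|_\infty+\|Y^n-y^n\|_{L^\infty(\Upsilon)}\le C(\ell_hh^{k+1}+\tau^q).\tag{5.6}$$

*Proof.* By Theorem 3.1, the solution takes values in a compact set near which $f$, $g$, $J$ and $Q$ are $C^2$. For the proof only, multiply these functions by smooth cutoffs equal to one near that set, so that they become $C^2$ with compact support. The modified scheme is uniquely solvable for small $\tau$. We prove the estimates for it. Then (5.6) shows that the cutoffs are inactive for small $h$ and $\tau$, so by induction on $n$ the two schemes coincide.

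Put $\eta^n=R_h\mathbf u^n-\mathbf u^n$, $\mathbf e^n=\xi^n+\eta^n$, $e^n=U^n-u^n$ and $e_y^n=Y^n-y^n$. All $O(\cdot)$ terms below are uniform in space.

**Step 1: the error equation.** Let $V^n=\xi^n$ for $n\ge q$, and $V^n=0$ for $n<q$. Subtract the weak form of (1.1)–(1.2) from (5.1), and use the definition of $R_h$. This gives (4.10) with

$$F^n=\mathbf e^n-d_\tau\eta^n+(\partial_t\mathbf u^n-d_\tau\mathbf u^n)+\big(\hat{\mathbf f}^n-\mathbf f(\mathbf u^n)\big)+d_\tau(V-\xi)^n,$$

$$G^n=\hat{\mathbf g}^n-\mathbf g(\mathbf u^n,y^n).$$

The last term of $F^n$ involves only starting errors, so its $L^2$ norm is at most $C\mathcal E_0$ by (5.3). By (4.2), $\|\eta^n\|+\|d_\tau\eta^n\|\le Ch^{k+1}$. Taylor's formula and the Lipschitz continuity of $\mathbf f$ then give

$$\|F^n\|\le C\Big(\mathcal E_0+\max_{j\le n}\|V^j\|\Big).\tag{5.7}$$

The exact flux equals $\mathcal D\partial_n\mathbf u$, so it is $C^{q+1}$ in time, although $\phi_m$ has limited smoothness. Therefore

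$$G^n=\sum_{j=1}^q\gamma_j\big(\mathbf g(\mathbf U^{n-j},Y^{n-j})-\mathbf g(\mathbf u^{n-j},y^{n-j})\big)+O(\tau^q).\tag{5.8}$$

We shall show, first for $i=1$ and then for $i=0$, that

$$\|G^n\|_{Z_i}\le C\Big(\mathcal E_i+\max_{j\le n}\|V^j\|_{X_i}\Big).\tag{5.9}$$

By (5.7) and Lemmas 4.2 and 2.4, this implies

$$\max_{t_n\le T}\|V^n\|_{X_i}\le C\mathcal E_i.\tag{5.10}$$

**Step 2: the maximum norm.** At each membrane node, $e_y^n=\xi_y^n$ and

$$d_\tau\xi_y^n=Q(U^n)e_y^n+\big(Q(U^n)-Q(u^n)\big)y^n+O(\tau^q).\tag{5.11}$$

By (4.9), the discrete Gronwall inequality and the interpolation estimate for $y$,

$$\|e_y^n\|_\infty\le C\Big(\mathcal E_0+\max_{j\le n}\|e^j\|_\infty\Big).$$

By (4.3) and (5.3), $\|\mathbf e^j\|_\infty\le C\mathcal E_1+\|V^j\|_\infty$. So (5.8) gives (5.9) for $i=1$. Now (5.10) proves (5.6). It also proves (5.5), because $\mathcal E_1\le C(h^k+\tau^q)$.

**Step 3: the $L^2$ norm.** For $k\ge2$, (5.4) follows from (5.6). The following argument removes the logarithm for $k=1$. Note that $\mathcal E_1^2+h\mathcal E_1\le C\mathcal E_0$. By (5.6), we can therefore linearize (5.11) at the nodes:

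$$d_\tau\xi_y^n=Q(u^n)e_y^n+Q'(u^n)y^n\,e^n+O(\mathcal E_0).\tag{5.12}$$

This relation in fact holds on all of $\Upsilon$. To see this, apply $I_h$, which leaves the left side unchanged. For a Lipschitz coefficient $W$ and $w\in\{e^n,e_y^n\}$,

$$I_h(Ww)-Ww=\big(I_h(Ww)-WI_hw\big)+W(I_hw-w).$$

The first term is $O(h\|w\|_\infty)=O(h\mathcal E_1)$. The second is $O(h^{k+1})$, because $I_hw-w$ is the interpolation error of $u^n$ or $y^n$.

Multiplication by a Lipschitz function is bounded on $H^{1/2}(\Upsilon)$, and hence on $H^{-1/2}(\Upsilon)$. Applying (4.9) and Gronwall's inequality to (5.12) in this norm gives

$$\|e_y^n\|_{H^{-1/2}(\Upsilon)}\le C\Big(\mathcal E_0+\max_{j\le n}\|e^j\|_{H^{-1/2}(\Upsilon)}\Big).$$

Similarly, each difference in (5.8) has the form $\mathbf g'(\mathbf u^l,y^l)(\mathbf e^l,e_y^l)+O(\mathcal E_1^2)$, where the Jacobian is uniformly Lipschitz in $x$. By (4.2) and (5.3),

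$$\|\mathbf e^l\|_{Z_0}\le C\big(\mathcal E_0+\|V^l\|_{X_0}\big).$$

This proves (5.9) for $i=0$. Estimate (5.4) follows from (5.10) and (4.2). ∎

## 6. Stability for All Time

The constants in Theorem 5.1 depend on $T$, and its smoothness hypothesis requires compatibility conditions on the data. The bounds in the next theorem have neither restriction.

Assume that

$$\mathbf u_0\in C^2,\quad u_0,u_{e,0}>0,\quad0<b_0<b^0\quad\text{on the closed domains},\qquad y_0\in C(\Upsilon;\Sigma).\tag{6.1}$$

Take $\mathbf U^0=R_h\mathbf u_0$ and $Y^0=I_hy_0$. For $1\le j<q$, let the entries of $Y^j$ sum to one, and let

$$\|\mathbf U^j-\mathbf U^0\|_{W^{1,\infty}}+\|Y^j-Y^0\|_\infty\le C_0\tau.\tag{6.2}$$

Repeating the initial values is allowed. So are the Taylor starting values of Section 5 when the solution is smooth.

**Theorem 6.1.** *Let $m\ge0$, $k\ge1$ and $1\le q\le6$, with membranes and meshes as in Section 4.1, and with data and starting values as above. There are $h_0,c,C>0$, independent of $h$, $\tau$ and $n$, such that for all $h,\tau\le h_0$ the scheme (5.1)–(5.2) is uniquely solvable at every step, and*

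$$c\le U^n,U_e^n\le C,\qquad c\le U_b^n\le b^0-c,\qquad|Y^n|\le C\qquad\text{for all }n\ge0.\tag{6.3}$$

*Moreover, for every $T>0$,*

$$\max_{t_n\le T}\big(\|\mathbf U^n-\mathbf u^n\|_\infty+\|Y^n-y^n\|_\infty\big)\to0\qquad\text{as }(h,\tau)\to(0,0).\tag{6.4}$$

*Proof.* **Step 1: a box for exact solutions.** Consider the solution with the given data, together with all bounded solutions defined on $(-\infty,0]$. There are $0<\delta<M$ such that $u,u_e\in[\delta,M]$ for all of them. For the given solution this is Theorem 3.1(i) and (iii). For the others, apply (i) and (ii) from an initial time tending to $-\infty$.

Choose $0<b_-<b_+<b^0$ with $b_-\le b_0\le b_+$ and $f(b_-,M)\ge0\ge f(b_+,\delta)$. By Lemma 2.2, the integrals of $(b-b_+)^+$ and $(b_--b)^+$ decay at least like $e^{-K_b^-t}$. Hence $b\in[b_-,b_+]$ for all these solutions.

Put $\epsilon_*=\frac12\min(\delta,b_-,b^0-b_+)$. Call an index $n$ *good* if

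- $U^n$ and $U_e^n$ are everywhere within $\epsilon_*$ of $[\delta,M]$;
- $U_b^n$ is everywhere within $\epsilon_*$ of $[b_-,b_+]$;
- $|Y^n|\le2$ at the nodes.

The indices $n<q$ are good for small $h$ and $\tau$. It suffices for (6.3) to show that every index is good.

**Step 2: uniform continuity estimates.** Suppose that $n_*\ge q$ and that all $n<n_*$ are good. Then $\hat{\mathbf f}^n$ and $\hat{\mathbf g}^n$ are uniformly bounded for $q\le n\le n_*$. In particular, $\mathbf U^{n_*}$ is defined. The constants in this step do not depend on $n_*$, $h$ or $\tau$.

Let $V^n=\mathbf U^n-\mathbf U^0$ for $n\ge q$, and $V^n=0$ for $n<q$. By the definition of $R_h$ and Green's formula, (4.10) holds with

$$F^n=\hat{\mathbf f}^n+\mathbf U^n-\mathbf u_0+\mathcal D\Delta\mathbf u_0+d_\tau(V-\mathbf U)^n,\qquad G^n=\hat{\mathbf g}^n-\mathcal D\partial_n\mathbf u_0.$$

The last term of $F^n$ is bounded, by (6.2). So $\|F^n\|+\|G^n\|_\infty$ is at most $C$ for $n<n_*$, and at most $C+\|V^{n_*}\|$ for $n=n_*$. Lemma 4.2 and the integrability of $\mathcal K$ give $\|V^n\|_{X_1}\le C+C\tau^\theta\|V^n\|$. For small $\tau$, therefore,

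$$\|\mathbf U^n\|_{H^1}+\|\mathbf U^n\|_{C^{1/20}}\le C,\qquad n\le n_*.\tag{6.5}$$

By (5.1), $d_\tau\mathbf U^n$ is now bounded in the norm $\|w\|_*=\sup_{\chi\in\mathbf S_h}(w,\chi)/\|\chi\|_{H^1}$. So (4.8) and (6.2) give, for $l,n\le n_*$,

$$\|\mathbf U^n-\mathbf U^l\|^2\le\|\mathbf U^n-\mathbf U^l\|_*\,\|\mathbf U^n-\mathbf U^l\|_{H^1}\le C|t_n-t_l|.$$

Together with the Hölder bound in (6.5), this shows that the piecewise linear interpolants of $\mathbf U^n$ in time are uniformly equicontinuous in $(t,x)$.

Since $U^n$ is bounded, (5.2) is uniquely solvable up to $n_*$ for small $\tau$, and $Y^{n_*}$ is bounded. By (4.8), $|Y^n-Y^l|\le C|t_n-t_l|$. The entries of $Y^n$ sum to one, because the columns of $Q$ sum to zero.

**Step 3: passage to the limit.** Take any sequence $(h,\tau)\to(0,0)$ with indices $n_*$ as in Step 2. Pass to a subsequence along which $t_{n_*}\to T_*\in[0,\infty]$. If $T_*<\infty$, put $I=[0,T_*]$ and extend the interpolants as constants beyond $t_{n_*}$. If $T_*=\infty$, shift time so that $t_{n_*}$ becomes $0$, and put $I=(-\infty,0]$.

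By the Arzelà–Ascoli theorem, a further subsequence of the interpolants converges to a bounded continuous function $\mathbf u^*$ with $u^*,u_e^*\ge\delta/2$ and $0\le b^*\le b^0$. On compact subintervals of $I$, the convergence is uniform, and weak-$*$ in $L^\infty(H^1)$.

Let $x\in\Upsilon$, and let $x_h\to x$ be nodes. The time interpolants of $Y^n(x_h)$ are bounded and uniformly Lipschitz. Multiply (5.2) by a smooth function of time with compact support, and sum by parts, using $\sum_j\alpha_j=0$ and $\sum_jj\alpha_j=-1$. This shows that every subsequential limit solves $y'=Q(u^*(\cdot,x))y$. Such a limit is bounded, its entries sum to one, and its initial value is $y_0(x)$ if $T_*<\infty$. By Lemma 2.1, it is unique and takes values in $\Sigma$. Call it $y^*(\cdot,x)$.

The nodes $x_h\to x$ were arbitrary, and the local Lagrange basis functions are bounded and sum to one. So the same convergence holds along any sequence of points of $\Upsilon$ tending to $x$. Since $\Upsilon$ is compact, $y^*$ is continuous, and the interpolants of $Y^n$ converge to it uniformly on compact subsets of $I\times\Upsilon$.

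Now test (5.1) with $\tau I_h\varphi(t_n)$, where $\varphi$ is smooth and compactly supported in time, and sum by parts in the same way. The diffusion terms converge by weak convergence. The nonlinear terms converge uniformly, since $\sum_j\gamma_j=1$. Hence $(\mathbf u^*,y^*)$ solves (1.1)–(1.3) on $I$.

If $T_*<\infty$, this limit is the solution with the given data, by Theorem 3.2. If $T_*=\infty$, it is a bounded solution on $(-\infty,0]$. In both cases it lies in the box of Step 1, and $|y^*|=1$. By uniform convergence, $n_*$ is good for all sufficiently late members of the subsequence.

**Step 4: conclusion.** If (6.3) failed for every $h_0$, there would be a sequence $(h,\tau)\to(0,0)$, each member having a first index $n_*$ that is not good. This contradicts Step 3.

To prove (6.4), take $n_*=\lfloor T/\tau\rfloor$. By Step 3, every sequence $(h,\tau)\to(0,0)$ has a subsequence along which the numerical solutions converge uniformly on $[0,T]$ to the exact solution. ∎

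**Remark 2.** The threshold $h_0$ in Theorem 6.1 depends on the data and is obtained by compactness, so the proof does not give its value. Some restriction on $\tau$ is to be expected, since instability at large steps is reported in [11, Section 7].

## 7. Conclusion

The calcium model is globally well posed with its singular SERCA flux for all admissible data, and its calcium concentrations eventually stay in a fixed compact interval of positive values. For smooth membranes and exactly fitted quasi-uniform meshes, Theorem 5.1 supplies the optimal $L^2$ estimates and the high-order multistep analysis left open in [11] for smooth positive solutions, together with pointwise estimates. Under (6.1)–(6.2) and for small $h$ and $\tau$, the same untruncated schemes keep the concentrations positive and bounded for all time. We have not treated quadrature errors, approximation of the membranes, or convergence rates for nonsmooth solutions.

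## References

[1] G. Akrivis, M. Crouzeix, C. Makridakis, Implicit-explicit multistep finite element methods for nonlinear parabolic problems, Math. Comp. 67 (1998) 457–477.

[2] G. Akrivis, B. Li, Maximum norm analysis of implicit-explicit backward difference formulas for nonlinear parabolic equations, arXiv:1606.01338.

[3] D. E. Apushkinskaya, A. I. Nazarov, On the boundary point principle for divergence-type equations, Rend. Lincei Mat. Appl. 30 (2019); arXiv:1802.09636.

[4] N. Yu. Bakaev, V. Thomée, L. B. Wahlbin, Maximum-norm estimates for resolvents of elliptic finite element operators, Math. Comp. 72 (2003) 1597–1610.

[5] C. Bernardi, Optimal finite-element interpolation on curved domains, SIAM J. Numer. Anal. 26 (1989) 1212–1240.

[6] M. Breit, G. Queisser, What is required for neuronal calcium waves? A numerical parameter study, J. Math. Neurosci. 8 (2018) 9.

[7] F. Calabrò, P. Zunino, Analysis of parabolic problems on partitioned domains with nonlinear conditions at the interface, Math. Models Methods Appl. Sci. 16 (2006) 479–501.

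[8] A. Cangiani, E. H. Georgoulis, M. Jensen, Discontinuous Galerkin methods for mass transfer through semipermeable membranes, SIAM J. Numer. Anal. 51 (2013) 2911–2934.

[9] J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973) 251–270.

[10] J. Douglas, T. Dupont, Galerkin methods for parabolic equations with nonlinear boundary conditions, Numer. Math. 20 (1973) 213–237.

[11] Q. Guan, G. Queisser, Modeling calcium dynamics in neurons with endoplasmic reticulum: existence, uniqueness and an implicit-explicit finite element scheme, arXiv:2109.11673.

[12] E. Hairer, G. Wanner, Solving Ordinary Differential Equations II, 2nd ed., Springer, 1996.

[13] J. K. Hale, X.-B. Lin, G. Raugel, Upper semicontinuity of attractors for approximations of semigroups and partial differential equations, Math. Comp. 50 (1988) 89–123.

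[14] T. Kashiwabara, T. Kemmochi, Maximum norm error estimates for the finite element approximation of parabolic problems on smooth domains, arXiv:1805.01336.

[15] J. Keizer, L. Levine, Ryanodine receptor adaptation and Ca²⁺-induced Ca²⁺ release-dependent Ca²⁺ oscillations, Biophys. J. 71 (1996) 3477–3487.

[16] G. M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.

[17] C. Lubich, Convolution quadrature and discretized operational calculus. I, Numer. Math. 52 (1988) 129–145.

[18] J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz–Galerkin methods, Math. Comp. 28 (1974) 937–958.

[19] C. V. Pao, Nonlinear Parabolic and Elliptic Equations, Plenum Press, 1992.

[20] H. Reed, Q. Guan, High-order unconditionally stable IMEX BDF–FEM schemes for the Hodgkin–Huxley model on a branched axon, arXiv:2611.02423.

[21] A. H. Schatz, Pointwise error estimates and asymptotic error expansion inequalities for the finite element method on irregular grids: Part I. Global estimates, Math. Comp. 67 (1998) 877–899.

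[22] A. H. Schatz, V. Thomée, L. B. Wahlbin, Stability, analyticity, and almost best approximation in maximum norm for parabolic finite element equations, Comm. Pure Appl. Math. 51 (1998) 1349–1385.

[23] J. Sneyd, K. Tsaneva-Atanasova, J. I. Bruce, S. V. Straub, D. R. Giovannucci, D. I. Yule, A model of calcium waves in pancreatic and parotid acinar cells, Biophys. J. 85 (2003) 1392–1405.
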